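# Quasi-Polylogarithmic Sampling for Estimating the Error of the Best Regression Tree in Fixed Dimension under a Known Density

Claude

*Autonomous unpublished manuscript*

**Abstract—Training a regression tree with $K$ leaves takes at least order $K$ observations in the worst case. Here it is shown that far fewer are needed to find out how accurate the best such tree is. Let the dimension $n$ and the additive accuracy be fixed, let the outputs be bounded, and let the input distribution be known and either be a product or have a density. Then $\exp(O((\log\log K)^c))$ observations, with $c$ an absolute constant, suffice to estimate the error of the best $k$-leaf tree for all $k\le K$ at once. The points are chosen before any output is seen, and the target function is arbitrary. For an arbitrary known distribution, such as that of a finite data set, the same bound holds with a slack factor $O(\log^n K)$ in the number of leaves. For $n\ge2$, order $\log K$ points chosen in advance are necessary, and the first $K$ points of the Sobol' or Halton sequence do not suffice. The bounds are asymptotic and count observations only.**

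## I. Introduction

A regression tree splits the input space recursively along the coordinate axes and predicts a constant on each resulting leaf [1]. The number of leaves governs both the accuracy of the model and the amount of data it needs. It is usually chosen after the data have been collected, by growing a large tree and pruning it.

When outputs are costly, one would like to reverse this order. Let $R^\circ_k$ be the error of the best tree with at most $k$ leaves. The curve $k\mapsto R_k^\circ$ tells whether a tree is worth training, how large it should be, and how far a given tree is from the optimum. The question is how many observations this curve requires, and where they should be placed.

In [2], Cervellera, Gaggero and Macciò study the choice of input points for training and evaluating trees. They bound the difference between empirical and true errors by the $F$-discrepancy of the sample, times a factor that grows with the number $K$ of leaves. Oracle inequalities for optimal trees under random sampling are given in [3]. Such results reach $R_K^\circ$ by training a nearly optimal tree, which in general takes at least order $K$ observations.

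Smaller samples are considered in property testing. In [4], polylogarithmically many queries distinguish an exact $K$-leaf tree on the uniform cube of fixed dimension from a function on which even larger trees do little better than guessing. On the line, unions of $K$ intervals can be tested [5], and their best error estimated [6], with a number of labels independent of $K$. On the Boolean cube, the error of a greedy tree is estimated in [7] for monotone targets. In [8], trees of size $K$ are compared with trees of size $K^{O(\log^2K)}$. If the distribution is unknown and only random examples are available, testing trees takes a nearly linear number of them [9]. For $n\ge2$, none of these works estimates $R^\circ_K$ itself from $o(K)$ observations.

Here it is proved that, in every fixed dimension and at every fixed additive accuracy,

$$N\le\exp\big(C(\log\log K)^c\big)$$

observations determine the whole curve up to $K$. Outputs must be bounded, and the input distribution $F$ must be known and either be a product or have a density. The exponent $c$ is absolute. The constant $C$ depends on the dimension, the accuracy and one parameter of $F$. For arbitrary known $F$, the result holds with a polylogarithmic slack in the number of leaves. For $n\ge2$ there is a lower bound of order $\log K$ for points chosen in advance, so the bound is at most quasi-polynomial in the optimal one.

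The best tree solves a dynamic program whose depth is of order $\log K$. Nested sampling [10] has a cost exponential in that depth. The main step below replaces the program by a hierarchy of linear constraints, in which a violation can be repaired by cutting a box along a grid. The grids can be chosen so that each leaf of an optimal tree is cut by only $O((\log\log K)^2)$ of them. As a result, a number of iterations polynomial in $\log\log K$ is enough.

Several tools are borrowed. Simulating a few iterations by local sampling appears in [11], [12]. Lemma 4 is in the style of parallel packing algorithms [13], and Lemma 5 uses the Prod rule [14]. Randomly shifted grids [15] and Lagrange multipliers for a budget [16] are standard.

Section II introduces the problem, its discretization and the sampling scheme. Section III contains the accuracy analysis. Section IV describes uses of the estimates, and Section V gives the lower bounds.

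## II. Regression Trees and Admissible Boxes

The input $x\in\mathbb R^n$ has a known distribution $F$. An observation at $x$ returns an output $y\in[0,1]$, drawn independently from an unknown conditional distribution. This includes the noise-free case $y=g(x)$, with $g$ any measurable function.

A tree uses splits of the form $x_i\le s$ or $x_i<s$ and has leaf values in $[0,1]$. Its error is $R(f)=\mathbb E(y-f(x))^2$, and $R_k^\circ$ is the infimum of $R$ over trees with at most $k$ leaves. A *design* is a possibly random set of input points, chosen without seeing any output. Throughout, $1/\varepsilon\ge2$ is an integer.

*Definition 1:* $F$ is *$(M,\varepsilon)$-dominated* if there is a product probability measure $\Pi$ such that $F(U)\le M\,\Pi(U)+\varepsilon$ for all Borel sets $U$.

Product distributions have $M=1$, and a density on the unit cube bounded by $M$ also qualifies. Every distribution with a density is $(M,\varepsilon)$-dominated for some $M$: take $\Pi$ Gaussian and truncate $dF/d\Pi$.

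Most of the analysis takes place on the lattice $\Omega=\{0,\dots,b^H-1\}^n$, where $b\ge2$, $H=2^\ell$ and $\ell\ge n+2$. Let $\varphi:\mathbb R^n\to\Omega$ have $i$-th component a nondecreasing function of $x_i$, and let $\mu$ be the image of $F$. We say that $x$ lies in $D\subset\Omega$ when $\varphi(x)\in D$.

A *cell of level $h$* is an interval $\{jb^{H-h},\dots,(j+1)b^{H-h}-1\}$. The *depth* $d(I)$ of an interval $I$ is the largest level of a cell containing it.

*Definition 2:* An interval $I$ is *admissible* if it is a single point or a union of cells of level $d(I)+1$. A box $B=B_1\times\dots\times B_n$ is admissible if all its sides are.

Each point lies in at most $S=(1+Hb^2)^n$ admissible boxes. A nonempty intersection of admissible boxes is admissible. Indeed, two admissible intervals that meet are nested if their depths differ, and are runs of cells with a common parent otherwise.

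An *elementary split* divides one side $I$ of a box at a boundary between cells of level $d(I)+1$. It raises the depth of that side by at most one. An *elementary tree* uses only such splits. Any path in it has fewer than $b$ splits in a given direction at a given depth.

A family of disjoint boxes is *separable* if it has at most one member, or if an axis-parallel hyperplane crossing no member divides it into two nonempty separable families. Separability is preserved by deleting members, shrinking them, or replacing a member by a separable family inside it.

*Lemma 1:* Every separable family of admissible boxes inside an admissible box $B$ consists of leaves of some elementary tree with root $B$.

*Proof:* Suppose the family is neither empty nor $\{B\}$. Then some hyperplane, say in direction $i$, divides $B$ and crosses no member. If it is not an elementary split, it passes through a cell $I$ of level $d(B_i)+1$. The $i$-th side of each member either lies in one cell of that level, or is a union of such cells and hence avoids $I$. So no member crosses an end of $I$, and one of these ends gives an elementary split. Continue in both parts. ∎

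Define the *score* of a box as

$$s(D)=\max_{t\in[0,1]}\mathbb E\big[(1-(y-t)^2)\mathbf 1\{x\in D\}\big]=\mu(D)\big(1-\operatorname{Var}(y\mid D)\big).$$

Let $P_k$ be the largest total score of a separable family of at most $k$ admissible boxes. The separating hyperplanes give a tree with at most $k$ leaves, and the loss never exceeds one. Hence

$$R_k^\circ\le1-P_k.\tag{1}$$

For a price $\lambda\in[0,1]$ per leaf, put $p(D)=(s(D)-\lambda)_+$. Let $V(B)=V^\lambda(B)$ be the largest sum of $p$ over a separable family of admissible boxes inside $B$. Two properties will be used.

- **(V1)** $V(B)\ge\sum_D V(D)$ for any separable family of admissible boxes $D\subset B$.
- **(V2)** $0\le V(B)\le V(D)+\mu(B\setminus D)$ if $D\subset B$ is admissible or empty.

The first follows by substituting optimal families, and the second by intersecting an optimal family with $D$.

*Definition 3:* For each admissible box $D$ of positive mass, let $\Sigma(D)$ consist of $q$ independent points drawn from $F$ conditioned on $D$. Given a collection $\mathcal D_0$ of such boxes, let $\mathcal D_{j+1}$ consist of all admissible boxes containing a point of some $\Sigma(D)$, $D\in\mathcal D_j$. The *nested design of order $t$* is the union of the samples $\Sigma(D)$, $D\in\mathcal D_t$.

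This design has at most $q|\mathcal D_0|(qS)^t$ points.

## III. Accuracy Analysis

In this section, poly denotes any quantity bounded by $C\ell^c$, where $c$ is absolute and $C$ depends only on $n,b,\varepsilon$. We write $[t]=\min(1,\max(0,t))$. In Subsections A–C we fix $\lambda$ and an admissible box $B^0$ of positive mass, and approximate $V(B^0)$ using exact averages.

### A. A hierarchy of linear constraints

For a vector of levels $\tau\in\{0,\dots,H\}^n$, let $B|\tau$ be the partition of $B$ induced by the cells of level $\tau_i$ in each direction $i$. It divides direction $i$ exactly when $\tau_i>d(B_i)$. Put

$$V_\tau(B)=\sum_{Q\in B|\tau}V(Q).$$

By (V1), $V_\tau$ is nonincreasing in $\tau$. If $\tau\ge\rho$, then $V_\tau$ is additive on boxes that are unions of members of $B|\rho$. We write $V_H$ when all levels equal $H$. Since $V_H(B^0)$ is a sum over points, the quantity to be found is

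$$\Delta=V(B^0)-V_H(B^0).$$

A level $h$ is *valid* for an interval $I$ if $h\le d(I)$, or if $h-d(I)$ is at most twice the largest power of two dividing $h$. At most $\ell+1$ valid levels exceed $d(I)$, and a valid level stays valid for subintervals. A vector $\tau$ is valid for $B$ if each $\tau_i$ is valid for $B_i$. Its *width* is $\max_i(\tau_i-d(B_i))$. It is *basic* if its width is at most one and it divides at most one direction.

Set

$$m=1+n\ell+n^2b2^{n+1},\qquad A=(m+1)\big(n+2+n\ell^2(1+b2^{n+1})\big),$$

$$\beta=(m+1)^{-\ell},\qquad\delta=\frac{\varepsilon}{4A},\qquad\xi=\frac{\delta\beta}{n}.$$

A *profile* for $B$ is a tuple $\theta=(\theta_1,\dots,\theta_n)$. Each $\theta_i$ is a nondecreasing function from the valid levels of $B_i$ to $\{0,\xi,2\xi,\dots,1\}$, and vanishes at levels up to $d(B_i)$. The profile is *full* if it equals one at all other valid levels. Put $\theta(\tau)=\sum_i\theta_i(\tau_i)$. Informally, $\theta_i(h)$ declares what fraction of the mass of $B$ will end in leaves that level $h$ cuts in direction $i$.

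We now build a finite tree of *nodes*. A node $v$ carries:

- an admissible box $B_v$ of positive mass and a profile $\theta_v$ for it;
- two valid vectors $\rho_v\le\sigma_v$, called the *window* and the *frame*;
- a rank $r\in\{n+1,\dots,\ell\}$ and an index $j\in\{0,\dots,m\}$.

The window must be basic if $r=n+1$, and must have width at most $2^{r-1}$ otherwise. The root has box $B^0$, full profile, frame $(H,\dots,H)$, window $0$, rank $\ell$ and index $0$. Nodes of index $m$ are called *ends* and have no children. Any other node $v$ has the following children.

- Its *successors* have the same frame and rank as $v$, and the next index. There is one for every choice of a box that is a union of members of $B_v|\rho_v$, a profile and a window.
- If $\rho_v$ is not basic, $v$ also has an *opening* $v^\circ$. This has the box and profile of $v$, frame $\rho_v$, window $0$, rank $r-1$ and index $0$.

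A *call* consists of a node of index $0$ and its iterated successors. The *top call* starts at the root.

A node has at most $(m+1)\ell$ ancestors. At most $1+S(1+1/\xi)^{n(\ell+1)}(H+1)^n$ of its children have boxes containing a given point. Therefore each point lies in the boxes of at most $W=\exp(\mathrm{poly})$ nodes.

The *weight* of a node is

$$w_v=\mu(B_v)\big(\theta_v(\sigma_v)+\beta\big).$$

Its *reward* is $p_v=(p(B_v)-V_H(B_v))_+$ if it is an end of the top call with full profile, and $p_v=0$ otherwise.

Each node has a variable $z_v\ge0$, fixed at $1$ for the root. For every $v$ that is not an end, we require the following linear forms to be nonpositive. The index $a$ always runs over the successors of $v$.

$$\sum_az_aw_a-2z_vw_v,\tag{C1}$$

$$\sum_az_a\mu(B_a)\theta_{a,i}(h)-z_v\mu(B_v)\big(\theta_{v,i}(h)+\xi\big).\tag{C2}$$

There is one form (C2) for each $i$ and each valid $h$ with $d(B_{v,i})<h\le\sigma_{v,i}$. If $v$ has an opening, we add

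$$w_{v^\circ}(z_{v^\circ}-z_v),\tag{C3}$$

$$\mu(D)\big(\theta(\rho_v)+\beta\big)\Big(\sum_{a:(B_a,\theta_a)=(D,\theta)}z_a-\sum_{o:(B_o,\theta_o)=(D,\theta)}z_o\Big).\tag{C4}$$

There is one form (C4) for each pair $(D,\theta)$ occurring among the successors, and $o$ runs over the ends of the call of $v^\circ$. Thus whatever $v$ requests in one step must be delivered by a call of lower rank.

The first result shows that an optimal tree gives a solution of small total weight.

*Lemma 2:* There is a $0/1$ vector $z^*$ satisfying all the constraints, with

$$\sum_vp_vz_v^*\ge\Delta,\qquad\sum_vw_vz_v^*\le A\,\mu(B^0).$$

Moreover, the successors of $v$ with $z_a^*=1$ have disjoint boxes, and there are none if $z_v^*=0$.

*Proof:* By Lemma 1, some elementary tree $T$ with root $B^0$ has $\sum_Lp(L)=V(B^0)$, where $L$ runs over its leaves. The *true profile* of a vertex $B$ of $T$ is obtained by rounding

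$$\frac1{\mu(B)}\sum_{L\subset B:\ d(L_i)<h}\mu(L)$$

up to a multiple of $\xi$. It is full at a leaf. Vertices of zero mass are ignored.

A split of $D$ in direction $i$ *fits* $\tau$ if $d(D_i)<\tau_i$. Let $\mathrm{Fr}(B,\tau)$ be the set of vertices reached by descending from $B$ as long as the splits fit $\tau$. They partition $B$ and are unions of members of $B|\tau$.

We select nodes starting from the root. For a selected node $v$ that is not an end, select its opening, if there is one. Also select one successor for each $D\in\mathrm{Fr}(B_v,\rho_v)$, with box $D$, true profile and the window specified next. Let $z^*$ be the indicator of the selected nodes.

*Choice of the windows.* Consider a call of rank $r$ with first box $B$ and frame $\sigma$. This frame has width at most $2^r$. If $D\in\mathrm{Fr}(B,\sigma)$, the window is $0$. Otherwise the split of $D$, say in direction $i$, fits the frame but not the preceding window. We then say that the step leading to $D$ is *blocked in direction $i$*.

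If $r=n+1$, the new window has level $d(D_i)+1$ in direction $i$ and level $0$ elsewhere.

If $r\ge n+2$, we keep counters $e_1,\dots,e_n\in\{0,\dots,r-2\}$. They are zero at the start of the call and on $\mathrm{Fr}(B,\sigma)$. After a step blocked in direction $i$, we add $n$ to $e_i$ and subtract $1$ from the other counters, truncating to the allowed range. For each direction $i'$, the new window has $\rho_{i'}=0$ if $e_{i'}=0$. Otherwise $\rho_{i'}$ is the smaller of $\sigma_{i'}$ and the first multiple of $2^{e_{i'}}$ that is at least $d(D_{i'})+2^{e_{i'}}$. This window is valid and has width less than $2^{r-1}$. Two facts follow.

- A step taken with $e_i\ge1$ and blocked in direction $i$ raises the depth in that direction by at least $2^{e_i}$.
- The step after one blocked in direction $i$ begins with a split in direction $i$.

*Each call finishes in $m$ steps.* For $r=n+1$, a path has at most $nb2^{n+1}$ splits that fit the frame. Every step after the first makes at least one of them, until $\mathrm{Fr}(B,\sigma)$ is reached.

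For $r\ge n+2$, call a step blocked in direction $i$ *saturated* if $e_i+n>r-2$. Such a step raises a depth by at least $2^{r-n-1}$, so a path has at most $n2^{n+1}$ of them. Each lowers $\sum_ie_i$ by at most $n-1$, while every other blocked step raises this sum by at least one. Since $\sum_ie_i\le n\ell$, there are at most $n\ell+n^22^{n+1}\le m-1$ blocked steps.

Hence the selected ends of the call have exactly the boxes $\mathrm{Fr}(B,\sigma)$. This proves (C4), and (C3) is immediate. The definition of the true profile gives (C2), and also (C1) because $n\xi\le\beta$. The selected ends of the top call are the leaves of $T$, so their rewards sum to at least $\Delta$.

*Few windows cut a given leaf.* Fix a leaf $L$, a rank $r\ge n+2$, a direction $i$ and $t\ge1$. List the steps of all selected calls of rank $r$ along the path to $L$, in order. They cover disjoint portions of that path. Call a step *exposed* if it has $e_i=t$ and $\rho_i>d(L_i)$.

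At the first exposed step, $\rho_i$ exceeds the current depth by less than $2^{t+1}$. From then on, the path has at most $b2^{t+1}$ splits in direction $i$.

An exposed step cannot be blocked in direction $i$, so the next step has $e_i<t$. The counter can return to $t$ only after a step blocked in direction $i$ and taken with $e_i\ge t-n$. If that step has $e_i\ge1$, it contains at least $2^{t-n}$ splits in direction $i$. If it has $e_i=0$, then $t\le n$ and the following step contains such a split. So at least $2^{t-n}$ of these splits occur after one exposed step and no later than the next. There are therefore at most $1+b2^{n+1}$ exposed steps.

Sum over $r,i,t$, and include the top call. The number of pairs consisting of a selected call on the path to $L$ and a direction with $\sigma_i>d(L_i)$ is then at most $n+n\ell^2(1+b2^{n+1})$.

*Total weight.* In a selected call with first box $B$, the selected nodes of a given index partition $B$. Their weights sum to at most

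$$\sum_i\ \sum_{L\subset B:\ d(L_i)<\sigma_i}\mu(L)+2\beta\mu(B).$$

For the top call we use $n\mu(B^0)$ in place of the double sum. Each point lies in at most $(m+1)^\ell=1/\beta$ selected calls. Summing over calls and over the $m+1$ indices gives $A\mu(B^0)$. ∎

### B. The cost of violating the constraints

The next lemma shows that a violation cannot gain more than its weighted size, however far down the hierarchy it occurs.

*Lemma 3:* For the nodes $v$ that are not ends, there are measures $\nu_v\le\mu$ on $B_v$, with $\nu_v(B_v)\le w_v$, such that every $z\ge0$ with root value $1$ satisfies

$$\sum_vp_vz_v\le\Delta+\sum_YY(z)_++\sum_{v\text{ not an end}}\Big(\sum_az_a\min\{\nu_v(B_a),w_a\}-z_v\nu_v(B_v)+\delta z_vw_v\Big).\tag{2}$$

Here $Y$ runs over the forms (C2)–(C4).

*Proof:* We assign a vector of levels $\alpha$ to each call, starting with $\alpha=0$ for the top call. With $\vee$ denoting the componentwise maximum, define

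$$\Phi_{\alpha,\sigma}(D,\theta)=\min_{\tau\le\sigma,\ \tau\text{ valid for }D}\big(V_{\alpha\vee\tau}(D)+\mu(D)\theta(\tau)\big)-V_{\alpha\vee\sigma}(D).$$

Monotonicity of $V_\tau$ and the choice $\tau=\sigma$ give

$$0\le\Phi_{\alpha,\sigma}(D,\theta)\le\mu(D)\theta(\sigma).\tag{3}$$

Let $\Phi(v)$ be this value for the box, profile, frame and call of $v$. Then $\Phi(v)\le w_v$, and $\tau=0$ gives $\Phi(\text{root})\le\Delta$.

Also $p_v\le\Phi(v)$. To see this, consider an end of the top call with full profile. If $\tau$ does not divide $B_v$, then $V_\tau(B_v)\ge p(B_v)$. If it does, then $\mu(B_v)\theta_v(\tau)\ge\mu(B_v)\ge p(B_v)$.

Fix a node $v$ that is not an end. Write $B,\sigma,\rho,\alpha$ for its data, and let $\tau$ attain the minimum in $\Phi(v)$. We construct a valid vector $\tau'\le\sigma$, the measure $\nu_v$ and numbers $\Phi^\circ(a)\ge0$ such that

$$\Phi(v)\ge\Phi(v^\circ)+\nu_v(B)+\mu(B)\theta_v(\tau'),\tag{4}$$

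$$\Phi(a)\le\Phi^\circ(a)+\nu_v(B_a)+\mu(B_a)\theta_a(\tau').\tag{5}$$

The measure is specified on the members of $B|\rho$, and is proportional to $\mu$ inside each of them.

*The window is not basic.* Put $\tau_i'=\tau_i$ if $\tau_i>\rho_i$, and $\tau'_i=0$ otherwise. Assign $\alpha^\circ=\alpha\vee\tau'$ to the call of $v^\circ$. Set

$$\Phi^\circ(a)=\Phi_{\alpha^\circ,\rho}(B_a,\theta_a),\qquad\nu_v(Q)=V_{\alpha^\circ\vee\rho}(Q)-V_{\alpha\vee\sigma}(Q)\quad(Q\in B|\rho).$$

Since $\alpha^\circ\vee\rho\le\alpha\vee\sigma$, we have $0\le\nu_v(Q)\le\mu(Q)$. By additivity, the same formula gives $\nu_v(B)$ and $\nu_v(B_a)$. Using $\tau-\tau'\le\rho$ in the minimum defining $\Phi(v^\circ)$ proves (4). If $\tau''$ attains the minimum in $\Phi^\circ(a)$, using $\tau'\vee\tau''$ in $\Phi(a)$ proves (5).

*The window is basic.* Put $\tau'=\tau$, and read $\Phi(v^\circ)$ and $\Phi^\circ(a)$ as zero. The members $Q_1,Q_2,\dots$ of $B|\rho$ are arranged in a row, and each run of consecutive members is admissible. On these runs, $f=V_{\alpha\vee\tau}-V_{\alpha\vee\sigma}$ is nonnegative and superadditive, because its second term is additive. Set

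$$\nu_v(Q_j)=f(Q_1\cup\dots\cup Q_j)-f(Q_1\cup\dots\cup Q_{j-1}).$$

Superadditivity and (V2) give $0\le\nu_v(Q_j)\le\mu(Q_j)$. Moreover $\nu_v(B)=f(B)$ and $\nu_v(B_a)\ge f(B_a)$. These relations prove (4) and (5).

In both cases (4) gives $\nu_v(B)\le w_v$. Since $\Phi(a)\le w_a$, we may replace $\nu_v(B_a)$ in (5) by $\min\{\nu_v(B_a),w_a\}$.

Multiply (5) by $z_a$, sum over $a$, and subtract $z_v$ times (4). The profile terms contribute at most the positive parts of (C2), plus $n\xi z_v\mu(B)\le\delta z_vw_v$. By (3), $\sum_az_a\Phi^\circ(a)$ exceeds $\sum_oz_o\Phi(o)$ by at most the positive parts of (C4). Likewise, $z_{v^\circ}\Phi(v^\circ)$ exceeds $z_v\Phi(v^\circ)$ by at most the positive part of (C3). Thus

$$\sum_az_a\Phi(a)-z_v\Phi(v)\le\Big(\sum_oz_o\Phi(o)-z_{v^\circ}\Phi(v^\circ)\Big)+E_v,$$

where $E_v$ collects the terms on the right of (2) that belong to $v$. The parenthesis is absent for a basic window.

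Now sum over $v$. Within a call, the left sides telescope to the sum of $z\Phi$ over its ends, minus $z\Phi$ at its first node. For every call except the top one, this cancels a parenthesis on the right. What remains, together with $p_v\le\Phi(v)$ and $\Phi(\text{root})\le\Delta$, gives (2). ∎

The measures $\nu_v$ depend on the unknown optimum. The next lemma bounds their contribution by a quantity computed from $z$ alone.

*Lemma 4:* Let $z>0$, and let $v$ be a node that is not an end. The iteration below, with $t_0=\lceil\log_2(4/(\delta\beta))\rceil$ steps, produces numbers $c_a\in[0,4w_a]$ and $c_v'\in[0,8w_v]$ with the following properties. The sum of the $c_a$ over any successors with disjoint boxes is at most $c_v'$. Moreover, for every measure $\nu\le\mu$ with $\nu(B_v)\le w_v$,

$$\sum_az_a\min\{\nu(B_a),w_a\}-z_v\nu(B_v)\le Y(z)_++\frac4\delta\Big(\sum_ac_az_a-c'_vz_v\Big)+3\delta z_vw_v,$$

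where $Y$ is the form (C1) of $v$.

*Proof:* Put

$$z_a'=z_a\cdot\frac{2z_vw_v}{\max\{2z_vw_v,\ \sum_{a'}z_{a'}w_{a'}\}}.$$

Then $\sum_az_a'w_a\le2z_vw_v$ and $\sum_a(z_a-z_a')w_a=Y(z)_+$. Starting from the constant function $u_0=\beta/2$ on $B_v$, define

$$\chi_{a,t}=\Big[2-\frac1{w_a}\int_{B_a}u_t\,d\mu\Big],\qquad Z_t(x)=\sum_{a:\,x\in B_a}z_a'\chi_{a,t},$$

$$u_{t+1}(x)=u_t(x)\Big(1+\Big[\frac{Z_t(x)/z_v-1-\delta}{\delta}\Big]\Big).$$

Finally set

$$c_a=\sum_{t<t_0}\chi_{a,t}\int_{B_a}(u_{t+1}-u_t)\,d\mu,\qquad c_v'=\int_{B_v}(u_{t_0}-u_0)\,d\mu.$$

The claim about disjoint boxes is immediate. If $\chi_{a,t}>0$, then $\int_{B_a}u_{t+1}\,d\mu\le4w_a$, so $c_a\le4w_a$. The function $u_t$ grows only where $Z_t\ge(1+\delta)z_v$. Hence $\sum_az_a'c_a\ge(1+\delta)z_vc_v'$. This gives $c_v'\le8w_v$ and

$$\sum_az_a'c_a\le\frac2\delta\Big(\sum_ac_az_a-c_v'z_v\Big).\tag{6}$$

Consider first the successors with $\chi_{a,t_0}<1$. The integral of $u_t$ over $B_a$ starts at no more than $w_a/2$, and $\chi_{a,t}=1$ until it exceeds $w_a$. So $c_a\ge w_a/2$, and the sum of $z'_aw_a$ over these successors is at most twice the right side of (6).

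For the other successors, let $U=\{Z_{t_0}>(1+2\delta)z_v\}$. Since $Z_t$ is nonincreasing in $t$, the function $u_t$ doubles on $U$ at every step, and $u_{t_0}\ge2/\delta$ there. Thus $\chi_{a,t_0}=1$ implies $\mu(B_a\cap U)\le\delta w_a/2$. Consequently

$$\sum_{a:\,\chi_{a,t_0}=1}z_a'\nu(B_a)\le(1+2\delta)z_v\nu(B_v)+\frac\delta2\sum_az_a'w_a\le z_v\nu(B_v)+3\delta z_vw_v.$$

Adding the two groups and the contribution of $z-z'$ proves the lemma. ∎

### C. Computing the value in few iterations

Attach to each form $Y$ a box $B_Y$, namely $D$ for (C4) and $B_v$ otherwise. A point lies in at most $W(n\ell+n+3)$ of these boxes. Put $\kappa=\varepsilon/(W(n\ell+n+3))$. Given $z>0$, set

$$\pi_Y=\Big[\frac{Y(z)}{\kappa\mu(B_Y)}\Big],\qquad\text{so that}\qquad\pi_YY(z)\ge Y(z)_+-\kappa\mu(B_Y).$$

With these numbers and those of Lemma 4 held fixed, define an affine function of the non-root variables $\tilde z$:

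$$\Psi_z(\tilde z)=\sum_v(p_v-4\delta w_v)\tilde z_v-\sum_Y\pi_YY(\tilde z)-\frac4\delta\sum_{v\text{ not an end}}\Big(\sum_ac_a\tilde z_a-c'_v\tilde z_v\Big).$$

Here $Y$ runs over all forms (C1)–(C4). Lemmas 3 and 4 give the first inequality below, and Lemma 2 gives the second:

$$\Psi_z(z)\le\Delta+\varepsilon\mu(B^0),\qquad\Psi_z(z^*)\ge\Delta-\varepsilon\mu(B^0).\tag{7}$$

The variable of a node $v$ occurs in $O(n\ell)$ forms, each time with a coefficient of size at most $2w_v$. Also $p_v\le w_v$. So its coefficient in $\Psi_z$ has size at most $Gw_v$, with $G=O(n\ell+1/\delta)$ and $G\ge1$.

Set

$$\zeta=\frac1{(n+1)W},\qquad\eta=\frac{\varepsilon}{2GA},\qquad J=\Big\lceil\frac{2G(A\ln(1/\zeta)+1)}{\eta\varepsilon}\Big\rceil.$$

Then $J=\mathrm{poly}$. Start with $z_v^1=\zeta$ at all non-root nodes. With $\gamma_v^t$ denoting the coefficient of $\tilde z_v$ in $\Psi_{z^t}$, update

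$$z_v^{t+1}=z_v^t\Big(1+\frac{\eta\gamma_v^t}{Gw_v}\Big).$$

*Lemma 5:* The number

$$\bar V=V_H(B^0)+\frac1J\sum_{t=1}^J\Psi_{z^t}(z^t)$$

satisfies $|\bar V-V(B^0)|\le2\varepsilon\mu(B^0)$.

*Proof:* The upper bound follows from (7). In the rest of the proof, sums over $v$ exclude the root. The update gives

$$\sum_vw_vz_v^{J+1}=\zeta\sum_vw_v+\frac\eta G\sum_{t,v}\gamma_v^tz_v^t.$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, it also gives

$$\ln z_v^{J+1}\ge\ln\zeta-\eta^2J+\frac{\eta}{Gw_v}\sum_t\gamma_v^t.$$

Multiply the last inequality by $w_vz_v^*$ and sum. Use $z_v^*\ln z_v^{J+1}\le z_v^{J+1}$, Lemma 2, and $\zeta\sum_vw_v\le\mu(B^0)$. The result is

$$\frac1J\sum_t\big(\Psi_{z^t}(z^*)-\Psi_{z^t}(z^t)\big)\le\Big(G\eta A+\frac{G(A\ln(1/\zeta)+1)}{\eta J}\Big)\mu(B^0)\le\varepsilon\mu(B^0).$$

The second inequality in (7) completes the proof. ∎

### D. Estimation from a nested design

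*Theorem 1:* For every known $F$ and every $\varphi$ as in Section II, a nested design with $\exp(\mathrm{poly})$ points yields estimates $\hat P_k$ such that, with probability at least $0.95$,

$$|\hat P_k-P_k|\le\varepsilon\qquad\text{for all }k\ge1.$$

*Proof:* We obtain the error $5\varepsilon$, which suffices after rescaling. Since $P_k$ is constant for $k\ge K_0=b^{nH}$, assume $k\le K_0$.

*From prices to a number of leaves.* Call an admissible box *heavy* if its mass exceeds $\varepsilon$, and *light* otherwise. There are at most $S/\varepsilon$ heavy boxes. Let $\mathcal D_0$ consist of these boxes and of the parts of positive mass of their elementary splits. Then $|\mathcal D_0|\le(1+2nb)S/\varepsilon$. Define

$$\tilde P_k=\max_{\mathcal A,\mathcal B}\Big(\sum_{D\in\mathcal A}s(D)+\min_\lambda\Big(\lambda(k-|\mathcal A|)+\sum_{B\in\mathcal B}V^\lambda(B)\Big)\Big).\tag{8}$$

The maximum is over separable families $\mathcal A\cup\mathcal B\subset\mathcal D_0$, where $\mathcal A$ consists of at most $k$ heavy boxes and $\mathcal B$ of light ones. The minimum is over the multiples of $\varepsilon/K_0$ in $[0,1]$. We claim that

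$$P_k\le\tilde P_k\le P_k+2\varepsilon.\tag{9}$$

For the first inequality, embed an optimal family for $P_k$ in an elementary tree with root $\Omega$. Let $\mathcal A$ be its heavy members, and let $\mathcal B$ be the maximal light vertices of positive mass. For every $\lambda$, the inner expression in (8) is at least the total score of the light members.

For the second inequality, fix $\mathcal A,\mathcal B$ and put $k'=k-|\mathcal A|$. For each $\lambda$ and each $B\in\mathcal B$, choose a family attaining $V^\lambda(B)$ whose members all have score greater than $\lambda$. These families are empty at $\lambda=1$. If at $\lambda=0$ they have at most $k'$ members in total, they prove the claim.

Otherwise there are consecutive prices $\lambda<\lambda'$ at which the totals are greater than $k'$ and at most $k'$, respectively. Switch the boxes of $\mathcal B$ one at a time from their $\lambda'$-family to their $\lambda$-family, until the total first exceeds $k'$. Since $V^\lambda\ge V^{\lambda'}$, the score is then at least

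$$\sum_BV^{\lambda'}(B)+\lambda k'\ge\sum_BV^{\lambda'}(B)+\lambda'k'-\varepsilon.$$

Delete the family inside the last box switched. At most $k'$ members remain, and at most $\varepsilon$ of the score is lost. Adding $\mathcal A$ proves (9).

It is now enough to estimate $s(B)$ and $\bar V$ within $\varepsilon\mu(B)$, for every starting box $B^0=B\in\mathcal D_0$ and every price. The boxes in (8) are disjoint, so Lemma 5 then gives $\tilde P_k$ within $3\varepsilon$.

*Structure of the computation.* Divide every weight, reward, form, coefficient and number $c_a,c_v'$ by the mass of its box. Regard $u_t(x)$ and $Z_t(x)$ as attached to the admissible box $\{x\}$. The computation then has $t_1=O(Jt_0)=\mathrm{poly}$ layers. Layer zero contains $\mathbb E(y\mid D)$ and $\mathbb E(y^2\mid D)$. Every later quantity attached to a box $D$ is one of the following:

1. a known function of earlier quantities attached to boxes containing $D$;
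2. the $\mu$-average, over $x\in D$, of an earlier quantity attached to $\{x\}$.

Indeed, a sum $\sum_a\mu(B_a)f_a$ over nodes inside $D$ equals $\mu(D)$ times the average of $\sum_{a:\,x\in B_a}f_a$, which has at most $W$ terms. This covers (C1), (C2) and, in the same way, the sums in $\Psi_z(z)$. The integrals in Lemma 4 and the values of $V_H$ are averages too. The forms (C3) and (C4) involve only nodes with the same box.

The functions in item 1 use sums of at most $\exp(\mathrm{poly})$ terms, products, maxima, minima and divisions. The normalized weights lie in $[\beta,n+1]$, the non-root variables in $[\zeta2^{-J},\zeta2^J]$, and $u_t$ in $[0,2^{t_0}]$. All divisors are therefore at least $\exp(-\mathrm{poly})$. Truncate arguments to these known ranges. Then all quantities, and all Lipschitz constants for the maximum norm, are bounded by some $\Lambda=\exp(\mathrm{poly})$.

*Sampling.* Replace every average over $D$, including those of layer zero, by the average over $\Sigma(D)$. Put $\gamma=\varepsilon(2\Lambda)^{-t_1}$. The exact quantities are nonrandom. Over all prices and starting boxes there are $\exp(O(H)+\mathrm{poly})$ averages.

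By Hoeffding's inequality [17], a sample mean of $q$ values bounded by $\Lambda$ deviates from its expectation by more than $\gamma$ with probability at most $2\exp(-q\gamma^2/(2\Lambda^2))$. Since $H=2^\ell$, some $q=\exp(\mathrm{poly})$ makes all sample means of the exact quantities accurate within $\gamma$, with probability at least $0.95$.

On this event, induction bounds the error in layer $j$ by $\gamma(2\Lambda)^j$, so the final normalized errors are at most $\varepsilon$. Going back one layer from a box in $\mathcal D_j$ involves only boxes in $\mathcal D_{j+1}$. Hence outputs are needed only on the nested design of order $t_1$, which has $\exp(\mathrm{poly})$ points. ∎

We can now return to trees with unrestricted split points.

*Theorem 2:* There is an absolute constant $c$ with the following property. Let $K\ge16$, and let $F$ be a known $(M,\varepsilon)$-dominated distribution on $\mathbb R^n$. There is a design with

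$$N\le\exp\big(C(\log\log K)^c\big),\qquad C=C(n,M,\varepsilon),$$

and there are estimates $\hat R_k$ such that, for every conditional distribution of $y\in[0,1]$, with probability at least $0.9$,

$$|\hat R_k-R_k^\circ|\le5\varepsilon\qquad\text{for all }k\le K.$$

*Proof:* Choose $\omega>0$ and an even $b$, depending only on $n,M,\varepsilon$, such that

$$M(\omega+5n/\ln b)\le\varepsilon^2/20.$$

Let $H\ge2^{n+2}$ be the least power of two with $b^H\ge2bK/\omega$. Then $H=O(\log K)$. For the marginals $\Pi_i$ of $\Pi$, put

$$\Gamma_i(x)=\tfrac12\big(\Pi_i(-\infty,x)+\Pi_i(-\infty,x]\big).$$

Draw $t$ uniformly from $[0,1]$ and $\iota_1,\dots,\iota_n$ uniformly from $[0,1/2)$, independently. Set $a=b^{-t}/2$ and

$$\varphi_i(x)=\big\lfloor b^H(a\Gamma_i(x_i)+\iota_i)\big\rfloor.$$

Cells of level $h$ now correspond to $b$-adic subintervals of $[0,1)$ of length $b^{-h}$.

Fix a tree $f$ with $k\le K$ leaves. Discard the leaves having a side of marginal $\Pi$-mass less than $\omega/K$. Their total $\Pi$-mass is at most $\omega$.

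Let $I$ be the $i$-th side of another leaf, with mass $l$ and with mass $u$ to its left. Consider the open interval

$$I'=(au+\iota_i,\ a(u+l)+\iota_i).$$

Only points of $I$ are mapped into $I'$ by $a\Gamma_i+\iota_i$. Write $al=b^{\vartheta-h}$, with $h$ an integer and $0\le\vartheta<1$. Then $1\le h\le H$, and $\vartheta$ is uniform.

Given $t$, the interval $I'$ contains a boundary of level $h-1$ with probability at most $b^{\vartheta-1}$. In that case, discard the leaf. Otherwise replace the side by the union of the cells of level $h$ contained in $I'$, which is admissible or empty.

The points of $I$ whose $\Gamma_i$-value is within $\gamma$ of $u$ have mass at most $2\gamma$, and the same holds at $u+l$. With $\gamma=b^{-h}/a$, trimming therefore loses at most the fraction $4b^{-\vartheta}$ of the side. The expected lost fraction of a side is at most

$$\int_0^1(b^{\vartheta-1}+4b^{-\vartheta})\,d\vartheta\le5/\ln b.$$

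So the set $U_f$ of all lost inputs has $\mathbb E\,\Pi(U_f)\le\omega+5n/\ln b$. The trimmed leaves are separated by the images of the splits of $f$. Hence

$$P_k\ge1-R(f)-F(U_f).\tag{10}$$

For $j=1,\dots,1/\varepsilon$, take the least $k_j\le K$ with $R^\circ_{k_j}\le j\varepsilon$, if there is one. Choose a tree $f_j$ with at most $k_j$ leaves and error at most $(j+1)\varepsilon$. For every $k\le K$, one of these trees has at most $k$ leaves and error at most $R_k^\circ+2\varepsilon$.

By Markov's inequality, with probability at least $0.95$ all of them satisfy $M\Pi(U_{f_j})\le\varepsilon$, and hence $F(U_{f_j})\le2\varepsilon$. Then (1) and (10) give

$$R_k^\circ\le1-P_k\le R_k^\circ+4\varepsilon\qquad\text{for all }k\le K.$$

Apply Theorem 1 conditionally on $\varphi$, and put $\hat R_k=1-\hat P_k$. ∎

### E. Extension to arbitrary input distributions

Domination was used only to trim each leaf to a single admissible box. Without it, a leaf can still be covered by a few such boxes.

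*Theorem 3:* Let $K\ge16$, and let $F$ be any known distribution on $\mathbb R^n$. There are a constant $C=C(n,\varepsilon)$, an integer $L\le C\log^nK$, a design with at most $\exp(C(\log\log K)^c)$ points and estimates $\hat R_k$ such that, for every conditional distribution of $y\in[0,1]$, with probability at least $0.9$,

$$R^\circ_{Lk}-\varepsilon\le\hat R_k\le R_k^\circ+2\varepsilon\qquad\text{for all }k\le K.$$

*Proof:* Use the map of the preceding proof with the marginals of $F$, and with $b=2$, $a=1/2$ and $\iota_i=0$. Let $H\ge2^{n+2}$ be the least power of two with $8nK2^{-H}\le\varepsilon$.

Given a tree with $k\le K$ leaves, trim each side of each leaf to the cells of level $H$ contained in $I'$. Each side loses marginal mass at most $8\cdot2^{-H}$, so the total lost $F$-mass is at most $\varepsilon$. A trimmed side is a union of at most $2H$ disjoint cells. Taking products gives a separable family of at most $Lk$ admissible boxes, where $L=(2H)^n$.

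Together with (1), this gives $R^\circ_{Lk}\le1-P_{Lk}\le R_k^\circ+\varepsilon$. Put $\hat R_k=1-\hat P_{Lk}$ and apply Theorem 1. ∎

## IV. On the Use of the Estimates

Suppose first that the inputs can be chosen freely and $F$ is uniform, so that Theorem 2 applies with $M=1$. On the event of that theorem, for every $\lambda\ge0$, a minimizer $\hat k$ of $\hat R_k+\lambda k$ satisfies

$$R^\circ_{\hat k}+\lambda\hat k\le\min_{k\le K}(R_k^\circ+\lambda k)+10\varepsilon.$$

The cost-complexity choice of the number of leaves can therefore be made before a training set is collected. Also, $O(\varepsilon^{-2})$ independent test points estimate the error of any given tree. Comparing it with $\hat R_k$ measures, up to $O(\varepsilon)$, how much a greedy tree loses against the best tree of the same size.

Suppose next that a large set of inputs is given and outputs are costly. Taking $F$ uniform on this set makes the design a subsample. Theorem 3 then gives two-sided information on the best fit to the entire data set, with a number of outputs that does not depend on its size.

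*Remark.* The proofs use two properties of the loss: it lies in $[0,1]$, and $s(D)/\mu(D)$ is a Lipschitz function of a few conditional means. Both hold for binary misclassification, where $s(D)/\mu(D)$ is the larger class frequency. In the setting of [4], Theorem 2 thus gives a tolerant tester with no increase in tree size. The constants are large, since $b$ is exponential in $nM/\varepsilon^2$. The construction is not proposed as a practical algorithm, and no claim is made about its running time.

## V. Lower Bounds for a Case of Study

Let $F$ be uniform on $[0,1]^n$ and $K=2^h$, and let $y=g(x)\in\{0,1\}$. Suppose $g$ takes independent fair values on $K$ equal slabs. Then $R_K^\circ=0$. After $K/2$ observations, half of the slabs are still unseen, so every predictor has expected error at least $1/8$. Training therefore needs at least order $K$ observations. Similar targets limit what is possible for estimation.

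*Theorem 4:* Let $n\ge2$. Suppose that, for every such binary $g$, a procedure using at most $N$ observations estimates $R_K^\circ$ within $1/20$ with probability at least $0.9$. There is $c_n>0$ such that:

1. if the points are chosen in advance, then $N\ge c_n\log K$;
2. if they are chosen adaptively, then $N\ge\log_2(c_n\log K)$;
3. the procedure cannot use a design whose first coordinates lie in distinct intervals $[j/K,(j+1)/K)$.

*Proof:* Let $g$ take independent fair values on a product grid of $2^sK$ equal cells. We first show that, for a suitable $s=s(n)$, $R_K^\circ\ge1/8$ with probability at least $0.99$. Every tree $f$ satisfies

$$R(f)\ge\tfrac14-\tfrac12\,\mathbb E(2g-1)(2f-1).$$

It suffices to bound this correlation for binary trees whose leaves are unions of grid cells. Indeed, evaluating $f$ at a common uniform offset in every cell, and thresholding at a uniform level, produces such a tree with the same expected correlation.

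Such a tree is determined by its shape, its split directions, its leaf values and the number of cells in each leaf. There are at most $(8en2^s)^K$ possibilities. By Hoeffding's inequality, each has correlation above $1/4$ with probability at most $\exp(-2^sK/32)$. A union bound proves the claim.

Now draw $j$ uniformly from $\{0,\dots,h\}$. Compare random targets on the grids $2^j\times2^{h-j}$ and $2^{j+s}\times2^{h-j}$ in the first two coordinates. The first has $R_K^\circ=0$. So the probabilities that the estimate is below $1/16$ must differ by at least $0.79$ between the two cases.

For $N$ fixed points, consider their partition according to the dyadic interval of level $j$ containing the first coordinate. This partition changes at most $N-1$ times as $j$ increases. If it is the same at levels $j$ and $j+s$, the outputs have the same distribution in both cases. Hence $s(N-1)/(h+1)\ge0.79$. Averaging over any internal randomness proves the first claim.

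With its randomness fixed, an adaptive procedure can visit fewer than $2^N$ points over all possible answers. Observing all of them in advance proves the second claim.

For the third claim, take $j=h$. The outputs are then independent fair bits in both cases. ∎

The third claim covers the first $K$ points of the Sobol' and Halton sequences. Their even spread prevents them from comparing two outputs inside one slab. The nested design makes such comparisons inside boxes of every shape and scale.

## VI. Conclusions

In fixed dimension, with bounded outputs and a known input distribution that is a product or has a density, the error of the best $K$-leaf tree can be estimated to any fixed additive accuracy from quasi-polylogarithmically many observations. For the uniform distribution with $n\ge2$ and a small fixed accuracy, the smallest design satisfies $\log N=(\log\log K)^{\Theta(1)}$, while training requires $N$ at least of order $K$.

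The analysis does not decide whether a polylogarithmic design exists, or how much adaptive sampling can save. It also does not remove the slack in the number of leaves for arbitrary distributions at this sample size.
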